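\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Fix}{\mathcal F}
\newcommand{\tr}{^\intercal}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\refop}{ref}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Every Piecewise Linear Averaged Operator Comes from\\ Douglas--Rachford Splitting of a Quadratic Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

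\begin{document}
\maketitle

\begin{abstract}
On a linear or convex quadratic optimization problem, the Douglas--Rachford algorithm and ADMM iterate an operator that is averaged and piecewise linear. These two properties are known to imply linear convergence. We ask the converse question: which piecewise linear averaged iterations arise in this way? The answer is that all of them do. For $\alpha_0<\alpha\le1$, every piecewise linear $\alpha_0$-averaged operator on $\R^n$ is the restriction, to an invariant subspace of $\R^{3n+1}$, of the Douglas--Rachford operator with parameter $\alpha$ of a convex quadratic problem. The representation is exact on all of $\R^n$, and it preserves residuals and distances to the fixed points. We also characterize the operators that arise from linear and from quadratic optimization for a prescribed $\alpha$, in terms of piecewise isometries. The strict inequality $\alpha_0<\alpha$ cannot be dropped: we give $\frac12$-averaged operators $F_\theta$ on $\R^2$, with twelve affine pieces, that arise from ADMM on a quadratic problem if and only if $\theta$ is rational.
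\end{abstract}

\section{Introduction.}

Many optimization algorithms are \emph{fixed-point iterations} (FPI) $x_{k+1}=F(x_k)$ of an operator $F:\R^n\to\R^n$ whose set of fixed points $\Fix_F$ encodes the optimal solutions. Typically $F$ is \emph{$\alpha$-averaged} for some $\alpha\in(0,1)$; that is,
\begin{equation}\label{eq:avg}
F=(1-\alpha)I+\alpha N
\end{equation}
with $N$ nonexpansive in the Euclidean norm. Van Treek, Pe\~na, Vera and Zuluaga~\cite{source} show that if $F$ is also piecewise linear and $\Fix_F\ne\emptyset$, then for some $K_F,R>0$ the \emph{error bound}
\begin{equation}\label{eq:eb}
\dist(x,\Fix_F)\le K_F\|F(x)-x\|\quad\text{whenever }\dist(x,\Fix_F)\le R
\end{equation}
holds, and the FPI converges linearly. They then specialize this result to the Douglas--Rachford (DR) algorithm and the alternating direction method of multipliers (ADMM) for linear optimization (LO) and convex quadratic optimization (QO). The general result seems to cover far more than the special case, since a piecewise linear averaged operator need not have any objective function behind it. In this article we ask how much more it covers.

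For a proper closed convex function $f$ on $\R^d$, let $\prox_f(z)$ be the minimizer of $f+\frac12\|\cdot-z\|^2$, and let $\refop_f:=2\prox_f-I$. The DR operator for the problem $\min f+g$ is
\begin{equation}\label{eq:DR}
F_{DR}:=(1-\alpha)I+\alpha\refop_g\circ\refop_f .
\end{equation}
We absorb the step size into $f$ and $g$, and we allow $\alpha=1$, which gives the Peaceman--Rachford operator. ADMM for $\min\{f_1(u_1)+f_2(u_2):A_1u_1+A_2u_2=b\}$ is the FPI of~\eqref{eq:DR} with $\alpha=\frac12$ and
\[
f(z)=\inf\{f_1(u):b-A_1u=z\},\qquad g(z)=\inf\{f_2(u):A_2u=z\}.
\]
Other values of $\alpha$ give relaxed ADMM; see~\cite[Sec.~4.1]{source} and~\cite{EB}. Accordingly, we call $f$ a \emph{QO function} if it is proper and has the form
\begin{equation}\label{eq:QO}
f(z)=\inf\left\{\tfrac12\|Bu\|^2+c\tr u:\ u\in X,\ Au=z\right\},
\end{equation}
where $X$ is a polyhedron. Constants and translations are covered by fixing a coordinate of $u$. If $B=0$ we call $f$ an \emph{LO function}; these are the proper polyhedral convex functions. Every two-block splitting of a QO problem leads to a pair of QO functions.

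\begin{definition}[Realization]
The pair $(f,g)$ \emph{realizes} $F:\R^n\to\R^n$ \emph{with parameter $\alpha$} if there is an affine isometric embedding $E:\R^n\to\R^d$ such that $F_{DR}(E(x))=E(F(x))$ for all $x\in\R^n$.
\end{definition}

In this case the DR algorithm started at $E(x_0)$ reproduces the entire FPI of $F$ started at $x_0$, for every $x_0$.

\begin{example}[Linear operators]\label{ex:linear}
Let $N$ in~\eqref{eq:avg} be linear and put $W:=(I-N\tr N)^{1/2}$. Then $x\mapsto(Nx,Wx)$ is an isometry, as in the dilation of Halmos~\cite{Halmos}. Let $f$ be the indicator function of its graph. Reflection through this subspace sends $(x,0,0)$ to $(0,Nx,Wx)$. Next, let
\begin{equation}\label{eq:g}
g(x,y,w):=\begin{cases}\frac12\|w\|^2&\text{if }x=y,\\+\infty&\text{otherwise,}\end{cases}
\qquad\text{so that}\qquad \refop_g(x,y,w)=(y,x,0).
\end{equation}
Then $F_{DR}(x,0,0)=(F(x),0,0)$.
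\end{example}

When $N$ is only piecewise linear, the matrices $W$ of the different pieces need not fit together into a continuous map. We will see that new pieces can repair this, though not always. Table~\ref{tab} summarizes the outcome.

\begin{table}[htb]
\centering
{\small
\begin{tabular}{lll}
\textbf{Piecewise linear map $N$}&\textbf{Realization of~\eqref{eq:avg} with parameter $\alpha$}&\textbf{Result}\\
\toprule
Piecewise isometry&By LO functions (and conversely)&Theorem~\ref{thm:char}\\
First block of a piecewise isometry&By QO functions (and conversely)&Theorem~\ref{thm:char}\\
\midrule
Averaged&By QO functions, on $\R^{3n+1}$&Theorem~\ref{thm:main}\\
Nonexpansive&May be impossible by QO functions&Theorem~\ref{thm:end}\\
\bottomrule
\end{tabular}}
\caption{Operators $F=(1-\alpha)I+\alpha N$ and their realizations.}\label{tab}
\end{table}

\subsection*{Contributions.}

Our main result (Theorem~\ref{thm:main}) is that every piecewise linear $\alpha_0$-averaged operator on $\R^n$ is realized, with any parameter $\alpha\in(\alpha_0,1]$, by a QO problem
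\begin{equation}\label{eq:problem}
\min\left\{f(x,y,w)+\tfrac12\|w\|^2:\ x,y\in\R^n,\ w\in\R^{n+1},\ x=y\right\}
\end{equation}
in which $f$ is polyhedral. No strong convexity, contraction or uniqueness assumption is made. The realization preserves both sides of~\eqref{eq:eb} (Proposition~\ref{prop:eb}). Thus the linear convergence of all piecewise linear averaged iterations is equivalent to its special case for DR on QO problems. For a prescribed $\alpha$, we characterize the operators realized by LO and by QO functions (Theorem~\ref{thm:char}). We use this characterization to show that the main result fails at $\alpha=\alpha_0$, where an irrational rotation can obstruct it (Theorem~\ref{thm:end}).

Earlier work relates DR to particular algorithms. Eckstein and Bertsekas~\cite{EB} show that DR is a proximal point method for a monotone operator, and Bauschke, Schaad and Wang~\cite{BSW} show that, for linear relations, this operator is generically not a subdifferential. O'Connor and Vandenberghe~\cite{OV} obtain the primal-dual hybrid gradient method from DR by adding variables, with a matrix square root as in Example~\ref{ex:linear}. Hempel, Goulart and Lygeros~\cite{HGL} write every continuous piecewise linear map as a linear image of the solution of a parametric optimization problem. There the dependence on the parameter can be chosen freely, whereas in a proximal step it is prescribed by the Euclidean norm.

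The closest result we know is that of Azagra, Le Gruyer and Mudarra~\cite{ALM}. For any nonexpansive $N$ they construct a nonexpansive gradient field that sends $(x,0)$ to $(0,N(x))$, which amounts to a realization by general convex functions. Our Lemma~\ref{lem:lift} is a version of this fact based on the Fitzpatrick function~\cite{Fitz}. These constructions take envelopes of quadratic functions and do not, in general, produce polyhedral pieces. The new point here is that a finite quadratic program suffices.

To prove this we use the theory of piecewise isometries of polyhedral spaces, due to Zalgaller~\cite{Zal}, Krat~\cite{Krat} and Akopyan~\cite{Ako}. Minemyer~\cite{Min} uses that theory to complete a strictly contracting piecewise linear map to a piecewise isometry by adding coordinates, on a locally finite triangulation. Our setting differs in two ways. Averaged operators need not contract strictly, so the metric to be completed is degenerate. Also, we need finitely many pieces on the whole of $\R^n$.

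The article is organized as follows. Section~\ref{sec:char} reduces realization to the existence of a piecewise isometry. Section~\ref{sec:sos} writes piecewise quadratic functions as sums of squares of piecewise linear ones. Section~\ref{sec:main} proves the main result and shows that it is sharp. Section~\ref{sec:final} states what remains open.

\section{Realizations and piecewise isometries.}\label{sec:char}

Throughout, a map is \emph{piecewise linear} if its domain is a union of finitely many closed convex polyhedra on each of which it is affine. Such maps are continuous, and their sums and compositions are piecewise linear. We use the standard properties of polyhedral sets and functions from~\cite[Sec.~19]{Roc}.

\begin{definition}[Piecewise isometry and dilation]
A piecewise linear map $V:\R^n\to\R^m$ is a \emph{piecewise isometry} if the function $\|x\|^2-\|V(x)\|^2$ is piecewise linear. A \emph{dilation} of a map $N$ is a piecewise isometry of the form $x\mapsto(N(x),W(x))$.
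\end{definition}

Equivalently, the linear part $M$ of $V$ satisfies $M\tr M=I$ on every full-dimensional piece. These pieces cover $\R^n$, so by subdividing segments we see that piecewise isometries are nonexpansive.

We first turn a nonexpansive map into a reflector.

\begin{lemma}\label{lem:lift}
Let $\emptyset\ne D\subseteq\R^n$ and let $V:D\to\R^m$ be nonexpansive. For $x\in D$ put
\[
p(x):=\tfrac12(x,V(x)),\qquad \nu(x):=\tfrac12(x,-V(x)),\qquad \ell(x):=\tfrac18\left(\|x\|^2-\|V(x)\|^2\right),
\]
and define $f_V(z):=\sup_{x\in D}\{\nu(x)\tr z-\ell(x)\}$. Then $f_V$ is proper, closed and convex, and
\[
f_V(p(x))=\ell(x),\qquad \refop_{f_V}(x,0)=(0,V(x))\qquad\text{for all }x\in D.
\]
If $D=\R^n$ and $V$ is a piecewise isometry, then $f_V$ is an LO function.
\end{lemma}

\begin{proof}
Completing squares gives
\begin{equation}\label{eq:fV}
f_V\left(\tfrac12(a,b)\right)=\tfrac18\left(\|a\|^2-\|b\|^2\right)+\tfrac18\sup_{x\in D}\left\{\|V(x)-b\|^2-\|x-a\|^2\right\}.
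\end{equation}
If $a\in D$ and $b=V(a)$, the supremum equals $0$ and is attained at $x=a$. Hence $f_V(p(a))=\ell(a)$ and $\nu(a)\in\partial f_V(p(a))$. Since $p(a)+\nu(a)=(a,0)$, we get $\prox_{f_V}(a,0)=p(a)$, and the formula for the reflector follows.

If $V$ is a piecewise isometry, then $\{(\nu(x),\ell(x)):x\in\R^n\}$ is a finite union of polyhedra. The value $f_V(z)$ is the maximum of their support functions at $(z,-1)$, so $f_V$ is polyhedral.
\end{proof}

The next lemma goes in the opposite direction.

\begin{lemma}\label{lem:ref}
The reflector of an LO function is a piecewise isometry. The reflector of a QO function has a dilation.
\end{lemma}

\begin{proof}
Let $f$ be an LO function. Then $f^*$ is polyhedral and $\prox_f$ is piecewise linear~\cite[Prop.~12.30]{RW}. For $p=\prox_f(z)$ we have $z-p\in\partial f(p)$. Therefore
\[
\|z\|^2-\|\refop_f(z)\|^2=4p\tr(z-p)=4f(p)+4f^*(z-p),
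\]
which is piecewise linear in $z$.

Now let $f$ be given by~\eqref{eq:QO}, and put $h(z,w):=\inf\{c\tr u:u\in X,\ Au=z,\ Bu=w\}$. Then $f(z)=\inf_w\{h(z,w)+\frac12\|w\|^2\}$. The function $h$ is polyhedral, and it is proper because $f$ is. The point $(p,w)=\prox_h(z,0)$ minimizes $h(p,w)+\frac12\|w\|^2+\frac12\|p-z\|^2$, so $p=\prox_f(z)$. Thus $\refop_h(z,0)=(\refop_f(z),2w)$, and by the first part this is a piecewise isometry in $z$.
\end{proof}

\begin{theorem}[Operators realized by LO and QO]\label{thm:char}
Let $\alpha\in(0,1]$, $N:\R^n\to\R^n$ and $F=(1-\alpha)I+\alpha N$.
\begin{enumerate}[label=(\roman*)]
\item $F$ is realized with parameter $\alpha$ by two LO functions if and only if $N$ is a piecewise isometry.
\item $F$ is realized with parameter $\alpha$ by two QO functions if and only if $N$ has a dilation.
\end{enumerate}
Given a dilation $V$, one can take $f=f_V$, $g$ as in~\eqref{eq:g}, and $E(x)=(x,0,0)$.
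\end{theorem}

\begin{proof}
Let $V=(N,W)$ be a dilation. By Lemma~\ref{lem:lift}, $f_V$ is an LO function and
\[
\refop_g(\refop_{f_V}(x,0,0))=\refop_g(0,N(x),W(x))=(N(x),0,0).
\]
So $(f_V,g)$ realizes $F$. If $N$ is a piecewise isometry, we omit the block $w$, and then $g$ is an LO function too.

Conversely, let QO functions $f,g$ realize $F$ through $E$. Since $E$ is affine, $\refop_g\circ\refop_f\circ E=E\circ N$. In particular, $N$ is piecewise linear. Take the dilations $(\refop_f,W_f)$ and $(\refop_g,W_g)$ from Lemma~\ref{lem:ref}, and put
\begin{equation}\label{eq:W}
W(x):=\big(W_f(E(x)),\ W_g(\refop_f(E(x)))\big).
\end{equation}
Adding the two dilation identities shows that $\|E(x)\|^2-\|E(N(x))\|^2-\|W(x)\|^2$ is piecewise linear. The function $\|E(x)\|^2-\|x\|^2$ is affine, so $(N,W)$ is a piecewise isometry. For LO functions, $W_f$ and $W_g$ can be omitted.
\end{proof}

\begin{remark}[Finitely many iterations]
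If $D$ is finite, then $f_V$ is polyhedral for any nonexpansive $V$. Hence each finite part of an orbit of any $\alpha$-averaged operator is reproduced by DR on an LO problem. The distinctions in Table~\ref{tab} appear only because a single problem has to reproduce all orbits in full.
\end{remark}

\section{Sums of squares of piecewise linear functions.}\label{sec:sos}

By Theorem~\ref{thm:char}, we have to write $\|x\|^2-\|N(x)\|^2$ as a sum of squares of piecewise linear functions, up to a piecewise linear term. This section treats piecewise quadratic data that are positive definite. For a nonempty polyhedron $S$, we write $\lin(S):=\spn(S-S)$, and $\rec(S)$ denotes its recession cone.

\begin{proposition}[Sum of squares on a polyhedron]\label{prop:sos}
Let $Y_1,\dots,Y_k\subseteq\R^n$ be nonempty polyhedra whose union $Y$ is convex. Let $H_1,\dots,H_k$ be symmetric matrices such that
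\begin{enumerate}[label=(\alph*)]
\item $e\tr H_je>0$ for all nonzero $e\in\lin(Y_j)$;
\item $e\tr H_ie=e\tr H_je$ for all $e\in\lin(Y_i\cap Y_j)$, whenever $Y_i\cap Y_j\ne\emptyset$.
\end{enumerate}
Then there is a piecewise linear map $U:Y\to\R^{n+1}$ such that, for every $j$, the function $\|U(u)\|^2-u\tr H_ju$ is piecewise linear on $Y_j$.
\end{proposition}

We deduce this from a statement about cones, Lemma~\ref{lem:fold}. That lemma corresponds to the spherical case of Akopyan's theorem~\cite{Ako}, as quoted in~\cite[Thm.~2.6]{Min}, and we do not claim it as new. We include a full proof to keep the article self-contained. The idea of folding along Voronoi cells comes from~\cite{Zal,Krat}; see also the exposition~\cite{PY}.

A \emph{simplicial fan} is a finite family of cones, each generated by linearly independent vectors, that is closed under taking faces and in which any two cones meet in a common face. Any finite family of polyhedral cones has a \emph{simplicial refinement}. By this we mean a simplicial fan such that each given cone is a union of cones of the fan, and each cone of the fan lies in a given cone. To obtain one, cut by all defining hyperplanes and all coordinate hyperplanes, and triangulate.

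The first step is to choose Voronoi sites that respect the faces of a fan.

\begin{lemma}\label{lem:sites}
Let $\Delta$ be a simplicial fan. Suppose that each $\sigma\in\Delta$ carries an inner product $\langle\cdot,\cdot\rangle_\sigma$ on $\spn\sigma$, compatibly with restriction to faces. Then there is a finite set $P$ of unit vectors, meeting every ray of $\Delta$, with the following property. For $\sigma\in\Delta$ and $0\ne x\in\sigma$, every maximizer of $\langle x,\cdot\rangle_\sigma$ on $P\cap\sigma$ lies in the smallest face of $\sigma$ that contains $x$.
\end{lemma}

\begin{proof}
We construct a compact set with this property and then discretize it.

\emph{Step 1: a single cone.} Let $\mathcal I$ be a nonempty finite set. In this step $\|\cdot\|$ is the norm of an arbitrary inner product on $\R^{\mathcal I}$, and $\kappa\ge1$ satisfies $\kappa^{-1}\|x\|_1\le\|x\|\le\kappa\|x\|_1$. For $B\subseteq\mathcal I$, let $d_B(x)$ be the distance from $x$ to the coordinate subspace $\R^B$. Then
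\begin{equation}\label{eq:dB}
\kappa^{-1}\sum_{i\notin B}|x_i|\le d_B(x)\le\kappa\sum_{i\notin B}|x_i| .
\end{equation}
Put $\varepsilon:=1/(8\kappa^2)$, and for $0<r\le s$ define
\[
Z(r,s):=\left\{z\in\R_+^{\mathcal I}:\ \|z\|=s,\ \ d_B(z)\ge r\varepsilon^{|B|}\text{ for all }B\subsetneq\supp z\right\}.
\]
This set meets every coordinate ray. It is compact, because $z_k\to z$ implies $\supp z\subseteq\supp z_k$ for large $k$. We claim that for $0\ne x\in\R_+^{\mathcal I}$, every maximizer $z$ of $\langle x,\cdot\rangle$ on $Z(r,s)$ satisfies $\supp z\subseteq\supp x$.

We use induction on $|\mathcal I|$, with $\kappa$ fixed. Scale $x$ so that $\|x\|=s$. The maximizers are then the points of $Z(r,s)$ nearest to $x$. If $x\in Z(r,s)$, as is always the case when $|\mathcal I|=1$, there is nothing to prove. Otherwise choose $J\subsetneq\supp x$ of least cardinality such that
\[
d_J(x)<t:=r\varepsilon^{|J|}.
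\]
Note that $J\ne\emptyset$, since $d_\emptyset(x)=s\ge r$.

Let $\|y-x\|\le3t$. For $B\subsetneq J$, the minimality of $J$ and~\eqref{eq:dB} give
\[
\sum_{i\in J\setminus B}y_i\ \ge\ \sum_{i\notin B}x_i-\sum_{i\notin J}x_i-\|y-x\|_1\ \ge\ \frac{r\varepsilon^{|B|}}{\kappa}-4\kappa t\ \ge\ \frac{r\varepsilon^{|B|}}{2\kappa}.
\]
This has two consequences. First, $y_i>0$ for all $i\in J$. Second, if $B\subseteq\mathcal I$ neither contains $J$ nor is contained in $J$, then $d_B(y)\ge r\varepsilon^{|B\cap J|}/(2\kappa^2)\ge r\varepsilon^{|B|}$.

Let $\pi$ be the orthogonal projection onto $\R^J$, and let $y'$ be the vector of coordinates of $y$ outside $J$. Give $\R^{\mathcal I\setminus J}$ the quotient norm $\|y'\|:=d_J(y)$. By~\eqref{eq:dB} it admits the same constant $\kappa$; let $Z'(\cdot,\cdot)$ denote the corresponding sets. The map $y\mapsto(\pi y,y')$ is an isometry onto the orthogonal sum of $\R^J$ and $\R^{\mathcal I\setminus J}$, and $d_B(y)=d_{B\setminus J}(y')$ for $B\supseteq J$. Hence, if $\|y\|=s$, $\|y-x\|\le3t$ and $y'\ne0$, then $y\in Z(r,s)$ if and only if
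\begin{equation}\label{eq:test}
d_B(y)\ge r\varepsilon^{|B|}\ \text{ for all }B\subsetneq J,\qquad \|y'\|\ge t,\qquad y'\in Z'(t,\|y'\|).
\end{equation}
For $B\subsetneq J$, the number $d_B(y)^2$ is $s^2$ minus the squared norm of the projection of $\pi y$ onto $\R^B$. So the first condition in~\eqref{eq:test} depends only on $\pi y$, and it holds if $\pi y=\lambda\pi x$ with $0\le\lambda\le1$.

Choose $y$ with $y'$ on a positive coordinate ray, $\|y'\|=t$, and $\pi y=\lambda\pi x$ of norm $\sqrt{s^2-t^2}$, where $\lambda\ge0$. Since $\sqrt{s^2-t^2}<\|\pi x\|\le s$, we have $\lambda<1$ and $\|\pi y-\pi x\|\le t$. Also $\|y'-x'\|\le2t$. Thus $\|y-x\|\le3t$, and $y\in Z(r,s)$ by~\eqref{eq:test}.

It follows that every nearest point $z$ satisfies $\|z-x\|\le3t$. If $z'=0$, then $\supp z\subseteq J\subseteq\supp x$. Otherwise $z$ satisfies~\eqref{eq:test}, and $z'$ is a point of $Z'(t,\|z'\|)$ nearest to $x'$. Indeed, replacing $z'$ by a nearer point while keeping $\pi z$ would, by~\eqref{eq:test}, give a point of $Z(r,s)$ nearer to $x$. Since $x'\ne0$, the induction hypothesis yields $\supp z'\subseteq\supp x'$. This proves the claim.

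\emph{Step 2: discretization.} Fix a generator of each ray of $\Delta$, which identifies each nonzero cone $\sigma$ with an orthant $\R_+^{\mathcal I}$. Choose one $\kappa$ for all cones, and let $Z_\sigma:=Z(1,1)\subseteq\sigma$. The conditions on a point $z$ involve only the smallest face containing it, so $Z_\sigma\cap\tau=Z_\tau$ for every nonzero face $\tau$ of $\sigma$. Let $Z_\sigma^\circ$ be the part of $Z_\sigma$ in the relative interior of $\sigma$. It is compact, since by~\eqref{eq:dB} its points have all coordinates at least $\varepsilon^{|\mathcal I|-1}/\kappa$. Therefore $Z_\sigma\setminus\tau$ is compact as well.

By Step~1 and compactness, there is $\eta>0$ such that
\[
\max_{z\in Z_\tau}\langle x,z\rangle_\sigma\ \ge\ \eta+\max_{z\in Z_\sigma\setminus\tau}\langle x,z\rangle_\sigma
\]
for all $\sigma\in\Delta$, all nonzero proper faces $\tau$ of $\sigma$, and all unit vectors $x\in\tau$. Take a finite $\frac\eta2$-net in each $Z_\sigma^\circ$, and let $P$ be the union of these nets.
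\end{proof}

\begin{lemma}\label{lem:fold}
Let $K$ be a finite union of polyhedral cones of dimension at most $m$. Let $q:K\to\R$ agree on each of these cones with a quadratic form that is positive definite on the span of that cone. Then $q=\|w\|^2$ for some piecewise linear map $w:K\to\R^m$.
\end{lemma}

\begin{proof}
We use induction on $m$; the case $K=\{0\}$ is trivial. Take a simplicial refinement $\Delta$. The function $q$ defines compatible inner products on the spans of its cones. Let $P$ be given by Lemma~\ref{lem:sites}. For a nonzero cone $\sigma\in\Delta$ and $p\in P\cap\sigma$, put
\[
\phi(x):=\max_{p'\in P\cap\sigma}\langle p',x\rangle_\sigma\quad(x\in\sigma),\qquad C(\sigma,p):=\{x\in\sigma:\ \phi(x)=\langle p,x\rangle_\sigma\}.
\]
By Lemma~\ref{lem:sites}, $\phi$ is a well-defined piecewise linear function on $K$.

Let $K'$ be the union of $\{0\}$ and all the cones $C(\sigma,p)\cap C(\sigma,p')$ with $p\ne p'$. Such a cone lies in the hyperplane $\langle p-p',\cdot\rangle_\sigma=0$ of $\spn\sigma$. This hyperplane does not contain $p$, because distinct unit vectors satisfy $\langle p-p',p\rangle_\sigma>0$. On $C(\sigma,p)$ we have
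\begin{equation}\label{eq:rest}
q(x)-\phi(x)^2=\langle x,x\rangle_\sigma-\langle p,x\rangle_\sigma^2 ,
\end{equation}
and the right-hand side is a positive semidefinite form with kernel $\R p$. It is thus positive definite on the hyperplane. By induction, there is a piecewise linear $w':K'\to\R^{m-1}$ with $\|w'\|^2=q-\phi^2$ on $K'$.

For $x\in C(\sigma,p)$ define
\[
t(x):=\max\{t\ge0:\ x-tp\in C(\sigma,p)\},\qquad r(x):=x-t(x)p .
\]
The cone $C(\sigma,p)$ is pointed and contains $p$, so $t$ is a minimum of finitely many linear functions on it. We claim that $r(x)\in K'$. Otherwise $r(x)\ne0$, and $p$ is the only maximizer defining $\phi(r(x))$. By Lemma~\ref{lem:sites}, $p$ lies in the smallest face of $\sigma$ containing $r(x)$. Then $r(x)-tp\in C(\sigma,p)$ for small $t>0$, contrary to the definition of $t(x)$.

Next, $r(x)$ does not depend on the choice of $(\sigma,p)$. Clearly $r(0)=0$. If $x\ne0$ and $\tau$ is the smallest cone of $\Delta$ containing $x$, then $p\in\tau$ and $C(\sigma,p)\cap\spn\tau=C(\tau,p)$, so $r(x)$ can be computed in $\tau$. If there are two maximizers $p\ne p'$ at $x$, then $t(x)=0$ for both, because $\langle p-p',p\rangle_\tau>0$ and $\langle p'-p,p'\rangle_\tau>0$.

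Thus $r:K\to K'$ is piecewise linear. By~\eqref{eq:rest}, the function $q-\phi^2$ takes the same value at $x$ and at $r(x)$. Hence $w:=(\phi,w'\circ r)$ satisfies $\|w\|^2=q$.
\end{proof}

To pass from cones to polyhedra we homogenize. The convexity of $Y$ is what makes the forms on the unbounded pieces agree at infinity.

\begin{proof}[Proof of Proposition~\ref{prop:sos}]
Take a simplicial refinement of the closed cones generated by the sets $Y_j\times\{1\}$. Its rays have generators of the form $(a,1)$ or $(d,0)$. For each cone $\sigma$ of the fan that has a generator of the first kind, call $S=\{u:(u,1)\in\sigma\}$ a \emph{cell}. Each $Y_j$ is a union of cells, and a nonempty intersection of cells is a cell. For a cell $S\subseteq Y_j$, let $b_S(e,e'):=e\tr H_je'$ on $\lin(S)$. By~(a) and~(b), this is an inner product that does not depend on $j$ and is compatible with passing to smaller cells.

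\emph{Step 1: recession directions.} Let $d$ belong to the recession cone of some cell. The set $Y$ is a polyhedron, being a convex finite union of polyhedra, and $d\in\rec(Y)$. For each cell $S$ with $d\in\rec(S)$, consider the polyhedron
\[
S^d:=Y\cap(S-\R_+d)=\{u\in Y:\ u+sd\in S\text{ for all large }s\}.
\]
We have $S\subseteq S^d$ and $\lin(S^d)=\lin(S)$. These polyhedra cover $Y$, since every ray in $Y$ eventually stays in one cell. If $u,u'\in S^d\cap T^d$, then $u+sd$ and $u'+sd$ lie in the cell $S\cap T$ for all large $s$. So $d,u-u'\in\lin(S\cap T)$, and
\begin{equation}\label{eq:overlap}
b_S(d,d)=b_T(d,d),\qquad b_S(d,u-u')=b_T(d,u-u').
\end{equation}
As $Y$ is connected, the first identity shows that $b_S(d,d)$ is the same for all cells with $d\in\rec(S)$. Applying this to $d$, $d'$ and $d+d'$, we find that $b_S(d,d')$ is the same for all cells with $d,d'\in\rec(S)$.

The second identity in~\eqref{eq:overlap} allows us to integrate the linear forms $b_S(d,\cdot)$ along any segment in $Y$: split the segment into parts that each lie in one $S^d$, and add the values on these parts. The integral around a triangle in $Y$ vanishes, because the triangle can be cut into finitely many convex polygons that each lie in one $S^d$, and interior edges cancel. Since $Y$ is convex, integrating from a base point gives a function $\beta_d:Y\to\R$ such that
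\begin{equation}\label{eq:beta}
\beta_d(u)-\beta_d(u')=b_S(d,u-u')\qquad\text{whenever }u,u'\in S\text{ and }d\in\rec(S).
\end{equation}

\emph{Step 2: homogenization.} Let $\sigma$ be the cone of a cell $S$. Write $z\in\spn\sigma$ in terms of the generators of $\sigma$ as $z=\sum_a\lambda_a(a,1)+\sum_d\mu_d(d,0)$. For a constant $\Lambda$, set
\begin{align*}
q_\sigma(z):={}&\Lambda\Big(\sum_a\lambda_a\Big)^2-\frac12\sum_{a,a'}\lambda_a\lambda_{a'}\,b_S(a-a',a-a')\\
&+2\sum_{a,d}\lambda_a\mu_d\,\beta_d(a)+\sum_{d,d'}\mu_d\mu_{d'}\,b_S(d,d').
\end{align*}
By Step~1, each coefficient depends only on the two generators involved. So the forms $q_\sigma$ agree on common faces and define a function $q$ on the union of these cones.

If $\sum_a\lambda_a=0$, then $z=(e,0)$ with $e\in\lin(S)$, and expanding with~\eqref{eq:beta} gives $q_\sigma(z)=b_S(e,e)$. Thus $q_\sigma$ is positive definite on the hyperplane $\sum_a\lambda_a=0$. For $\Lambda$ large, every $q_\sigma$ is therefore positive definite on $\spn\sigma$. Lemma~\ref{lem:fold} gives $q=\|w\|^2$, with $w$ piecewise linear and taking values in $\R^{n+1}$.

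Put $U(u):=w(u,1)$. On a cell $S\subseteq Y_j$, the function $\|U(u)\|^2-u\tr H_ju$ is a polynomial of degree at most two whose quadratic part vanishes on $\lin(S)$. Hence it is affine on $S$.
\end{proof}

\section{Piecewise linear averaged operators.}\label{sec:main}

\subsection{Realization by quadratic optimization.}

\begin{theorem}[Universality of DR for QO]\label{thm:main}
Let $0<\alpha_0<\alpha\le1$, and let $F:\R^n\to\R^n$ be piecewise linear and $\alpha_0$-averaged. Then there is a proper polyhedral convex function $f$ on $\R^n\times\R^n\times\R^{n+1}$ such that the operator~\eqref{eq:DR}, with $g$ given by~\eqref{eq:g}, satisfies
\[
F_{DR}(x,0,0)=(F(x),0,0)\qquad\text{for all }x\in\R^n .
\]
In particular, if $\alpha_0<\frac12$, then $F$ is realized by ADMM on the QO problem~\eqref{eq:problem}.
\end{theorem}

Proposition~\ref{prop:sos} does not apply directly to $\|x\|^2-\|N(x)\|^2$. The quadratic part of this function vanishes in every direction along which the residual $x-F(x)$ is constant, and such directions are common without strong convexity. We therefore work in the space of residuals. The next lemma shows that this changes the function only by a piecewise linear term.

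\begin{lemma}\label{lem:orth}
Let $G:\R^n\to\R^n$ be monotone and let $S$ be a nonempty polyhedron. Let $\xi,\xi',u:S\to\R^n$ be affine maps with $G\circ\xi=G\circ\xi'=u$. Then $(\xi-\xi')\tr u$ is affine on $S$.
\end{lemma}

\begin{proof}
Let $M$ be the linear part of $u$, let $z$ be in the relative interior of $S$, and let $e\in\lin(S)$. For small $t$ of either sign, monotonicity gives
\[
0\le\big(\xi(z+te)-\xi'(z)\big)\tr\big(u(z+te)-u(z)\big)=t\,\big(\xi(z)-\xi'(z)\big)\tr Me+O(t^2).
\]
Hence $(\xi(z)-\xi'(z))\tr Me=0$, and by continuity this holds for all $z\in S$. Fixing $z_0\in S$, we obtain $(\xi(z)-\xi'(z))\tr u(z)=(\xi(z)-\xi'(z))\tr u(z_0)$, which is affine in $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $G:=I-F$ and $N:=I-G/\alpha$, so that~\eqref{eq:avg} holds. By Theorem~\ref{thm:char}, it suffices to find a dilation $(N,W)$ with $W:\R^n\to\R^{n+1}$.

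Since $I-G/\alpha_0$ is nonexpansive,
\begin{equation}\label{eq:coco}
(x-x')\tr(G(x)-G(x'))\ge\frac1{2\alpha_0}\|G(x)-G(x')\|^2\qquad\text{for all }x,x'\in\R^n .
\end{equation}
Thus $G$ is continuous and monotone, hence maximal monotone, and so the closure of $Y:=G(\R^n)$ is convex~\cite[Ex.~12.7 and Thm.~12.41]{RW}. As a finite union of polyhedra, $Y$ is closed. Therefore $Y$ is convex.

Cover $\R^n$ by finitely many polyhedra on which $G$ is affine. After intersecting them with the orthants, we may assume that they contain no lines. Given $u\in Y$, choose a piece that meets $G^{-1}(u)$, and an extreme point $x$ of the intersection. Let $\Phi$ be the face of that piece that contains $x$ in its relative interior. Then $G$ is injective on $\Phi$, for otherwise $x$ would not be extreme. The images of these finitely many faces are polyhedra $Y_1,\dots,Y_k$ that cover $Y$. Inverting $G$ on the faces gives affine maps
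\[
s_j(u)=M_ju+v_j\qquad\text{with}\qquad G(s_j(u))=u\ \text{ for all }u\in Y_j .
\]
Define
\[
H_j:=\frac1\alpha\left(M_j+M_j\tr\right)-\frac1{\alpha^2}I .
\]
Applying~\eqref{eq:coco} to points of $s_j(Y_j)$, we get
\[
e\tr H_je\ge\frac1\alpha\left(\frac1{\alpha_0}-\frac1\alpha\right)\|e\|^2\qquad\text{for all }e\in\lin(Y_j).
\]
Since $\alpha>\alpha_0$, condition~(a) of Proposition~\ref{prop:sos} holds. By Lemma~\ref{lem:orth}, the function $(s_i(u)-s_j(u))\tr u$ is affine on $Y_i\cap Y_j$, which gives condition~(b). Let $U:Y\to\R^{n+1}$ be the map provided by the proposition, and set $W:=U\circ G$.

The intersections of the pieces of $G$ with the sets $G^{-1}(Y_j)$ are finitely many polyhedra that cover $\R^n$. On such a polyhedron, writing $u=G(x)$, we have
\begin{align*}
\|x\|^2-\|N(x)\|^2-\|W(x)\|^2&=\tfrac2\alpha x\tr u-\tfrac1{\alpha^2}\|u\|^2-\|U(u)\|^2\\
&=\tfrac2\alpha\big(x-s_j(u)\big)\tr u+\tfrac2\alpha v_j\tr u+\big(u\tr H_ju-\|U(u)\|^2\big).
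\end{align*}
The first term is affine in $x$ by Lemma~\ref{lem:orth}, applied with $\xi=I$ and $\xi'=s_j\circ G$. The second term is affine, and the third is piecewise linear. Hence $(N,W)$ is a piecewise isometry.
\end{proof}

\begin{example}[Other algorithms as instances of DR]
A cycle of projections onto $m$ polyhedra is piecewise linear and $\frac m{m+1}$-averaged~\cite{CY}. It is therefore realized by a QO problem for every $\alpha>\frac m{m+1}$. The DR operator acts on $\R^{3n+1}$, whatever the value of $m$. Likewise, consider the proximal gradient method on a convex piecewise linear-quadratic problem with an $L$-smooth term and step $\lambda<2/L$. Its operator is $\frac2{4-\lambda L}$-averaged~\cite{CY}, so it is realized for every larger $\alpha\le1$. Finally, for every piecewise linear averaged $F$, the damped operator $\frac12(I+F)$ is realized by ADMM without relaxation.
\end{example}

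\subsection{Optimal solutions and error bounds.}

The additional variables create no spurious solutions, and no fixed points closer to the invariant subspace than those of $F$.

\begin{proposition}[The realization preserves the error bound]\label{prop:eb}
Let $V=(N,W)$ be a dilation, and let $(f_V,g)$ be the realization of $F$ in Theorem~\ref{thm:char}. Assume $\Fix_F\ne\emptyset$. Then the minimizers of $f_V+g$ are exactly the points $\frac12(a,a,W(a))$ with $a\in\Fix_F$. Moreover, for all $x\in\R^n$,
\[
\dist(E(x),\Fix_{F_{DR}})=\dist(x,\Fix_F)\qquad\text{and}\qquad\|F_{DR}(E(x))-E(x)\|=\|F(x)-x\| .
\]
In particular, if $F_{DR}$ satisfies~\eqref{eq:eb}, then $F$ satisfies it with the same constants.
\end{proposition}

\begin{proof}
Write $f=f_V$. By~\eqref{eq:fV},
\[
(f+g)\left(\tfrac12(a,a,w)\right)=\tfrac18\sup_x\left\{\|V(x)-(a,w)\|^2-\|x-a\|^2\right\}\ge\tfrac18\|V(a)-(a,w)\|^2 ,
\]
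and the value is $0$ if $V(a)=(a,w)$. This identifies the minimizers and shows that the optimal value is $0$.

Let $z\in\Fix_{F_{DR}}$, $\bar p:=\prox_f(z)$ and $\bar\nu:=z-\bar p$. Then $\bar\nu\in\partial f(\bar p)$ and $-\bar\nu\in\partial g(\bar p)$. So $\bar p=\frac12(a,a,W(a))$ for some $a\in\Fix_F$, and $\bar\nu=\frac12(b,-b,-W(a))$ for some $b\in\R^n$. Put $p':=\frac12(b,b,W(a))$. In the notation of Lemma~\ref{lem:lift}, $\nu(x)\tr p'=\bar\nu\tr p(x)$ and $\ell(x)=f(p(x))$. Hence
\[
f(p')=\sup_x\{\bar\nu\tr p(x)-f(p(x))\}\le\bar\nu\tr\bar p-f(\bar p)=-\tfrac18\|W(a)\|^2=-g(p').
\]
Thus $p'$ is a minimizer, and $b\in\Fix_F$. The first block of $z$ is $\frac12(a+b)$, which lies in the convex set $\Fix_F$. Together with $E(\Fix_F)\subseteq\Fix_{F_{DR}}$, this proves the identity for distances. The identity for residuals is immediate.
\end{proof}

\begin{remark}[Conditioning of the objective]
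The Hessian of the quadratic term in~\eqref{eq:problem} is an orthogonal projector, yet the error-bound constant can be arbitrarily large. This may seem at odds with~\cite[Thm.~7]{source}. For a different splitting, with $f$ the indicator of a polyhedron $X$ and $g(x)=\frac12x\tr Qx+c\tr x$, that theorem bounds the constant in terms of the algorithm's parameters and the positive eigenvalues of $Q$ alone. We do not use that bound, and it fails for singular $Q$. Take $Q=\operatorname{diag}(0,1)$, $c=0$, $X=\R\,(1,\epsilon)$ with $\epsilon>0$, and step size $\gamma$. Then $F_{DR}$ is linear, its only fixed point is $0$, and the residual at $(1,\epsilon)$ has norm $2\alpha\gamma\epsilon/(1+\gamma)$. The constant is thus at least $(1+\gamma)/(2\alpha\gamma\epsilon)$ for every $R>0$.
\end{remark}

\subsection{Sharpness of the condition on the parameter.}

We now show that Theorem~\ref{thm:main} fails for $\alpha=\alpha_0$. For $\theta\in(0,1)$, define
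\[
h_+(s):=\min\left\{\left|s-\tfrac\theta2\right|+\tfrac{1-\theta}2,\ \left|s-\tfrac{1+\theta}2\right|+\tfrac\theta2\right\},\qquad h_-(s):=\left|s-\tfrac12\right| .
\]
The graph of $h_+$ forms a symmetric V over each of the intervals $[0,\theta]$ and $[\theta,1]$, and the graph of $h_-$ forms one over $[0,1]$. Each V has height $\frac12$ at its ends, and $h_+=h_-$ outside $(0,1)$. Put
\[
\psi(s,t):=\min\{|t|,h_\pm(s)\}\quad\text{for }\pm t\ge0,\qquad N_\theta(s,t):=(\psi(s,t),0).
\]
The two formulas for $\psi$ agree at $t=0$. The function $\psi$ is affine on twelve two-dimensional polyhedra, eight above the $s$-axis and four below it. Its gradient is $(0,\pm1)$ on the pieces where $|t|\le h_\pm(s)$, which we call \emph{inner}. It is $(\pm1,0)$ on the pieces where $|t|\ge h_\pm(s)$, which we call \emph{outer}. Hence $N_\theta$ is nonexpansive, and its only fixed point is the origin.

\begin{theorem}[An arithmetic obstruction]\label{thm:end}
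Let $\alpha,\theta\in(0,1)$. The piecewise linear $\alpha$-averaged operator $F_\theta:=(1-\alpha)I+\alpha N_\theta$ is realized with parameter $\alpha$ by two QO functions if and only if $\theta$ is rational. If $\theta$ has denominator $m$ in lowest terms, then in any such realization the two polyhedra in~\eqref{eq:QO} have more than $\log_2m$ inequality constraints in total.
\end{theorem}

The obstruction is a path of horizontal and vertical segments that never closes up. The same phenomenon is known in origami, as the dense perpendicular creases of the fold-and-cut construction~\cite[Ch.~17]{DO}.

\begin{proof}
By Theorem~\ref{thm:char}, we must decide when $N_\theta$ has a dilation. Suppose that $(N_\theta,W)$ is one. On any two-dimensional polyhedron where $\psi$ and $W$ are affine, the linear part $M$ of $W$ satisfies $M\tr M=I-\nabla\psi\nabla\psi\tr$. Thus $W$ is constant along vertical segments in the inner pieces, and along horizontal segments in the outer pieces. Moreover, the curve $\omega(s):=W(s,0)$ has unit speed.

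Let $s$ and $s'$ be symmetric points under one V of $h_\pm$. Move vertically from $(s,0)$ to $(s,\pm h_\pm(s))$, then horizontally to $(s',\pm h_\pm(s))$, and then vertically to $(s',0)$. The map $W$ is constant along this path. The three V's therefore give
\[
\omega(s)=\omega(\theta-s)\ \text{ on }[0,\theta],\qquad\omega(s)=\omega(1+\theta-s)\ \text{ on }[\theta,1],\qquad\omega(s)=\omega(1-s)\ \text{ on }[0,1].
\]
In particular $\omega(0)=\omega(1)$. Applying the third identity and then one of the first two, we obtain
\begin{equation}\label{eq:rot}
\omega(s)=\omega\big((s+\theta)\bmod1\big)\qquad\text{for all }s\in[0,1].
\end{equation}
If $\theta$ is irrational, the orbits of this rotation are dense. Then $\omega$ is constant on $[0,1]$, which contradicts its unit speed.

Now let $\theta$ be rational with denominator $m$. Put $\zeta(v):=\dist\big(v,\{0,-\frac1m,-\frac2m,\dots,-1\}\big)$ and
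\[
W(s,t):=\zeta\left(\max\{|t|,h_\pm(s)\}-\tfrac12\right)\quad\text{for }\pm t\ge0 .
\]
The two formulas agree at $t=0$. This is clear for $s\notin(0,1)$. For $s\in[0,1]$, each of the numbers $h_\pm(s)-\frac12$ lies in $[-\frac12,0]$ and equals one of $-s$, $s-\theta$, $\theta-s$, $s-1$. So both formulas give $\dist(s,\frac1m\mathbb Z)$. The function $W$ is thus piecewise linear, with gradient $(\pm1,0)$ in the inner pieces and $(0,\pm1)$ in the outer pieces. Hence $(N_\theta,W)$ is a dilation.

It remains to count constraints. Let $f$ be given by~\eqref{eq:QO}, and let $h$ be as in the proof of Lemma~\ref{lem:ref}. The problem $\min_{u\in X}\frac12\|Bu\|^2+c\tr u+\frac12\|Au-z\|^2$ has a solution, and every solution satisfies $(Au,Bu)=\prox_h(z,0)$. Fix a subset of the inequalities of $X$. Consider the optimality conditions with these inequalities tight and with zero multipliers for the other inequalities. The resulting triples $(z,Au,Bu)$ form a polyhedron contained in the graph of $\prox_h(\cdot,0)$, so this map is affine on the corresponding polyhedron of points $z$. The same applies to $g$.

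Consequently, if a realization uses $k$ inequalities in total, then the map~\eqref{eq:W} is affine on each of at most $2^k$ polyhedra covering $\R^2$. By~\eqref{eq:rot}, the associated curve $\omega$ has period $1/m$ on $[0,1]$. As $\omega$ has unit speed, each of these polyhedra meets $[0,1]\times\{0\}$ in a segment of length less than $1/m$. Hence $2^k>m$.
\end{proof}

\section{Final Remarks.}\label{sec:final}

Theorem~\ref{thm:main} shows that any behavior of the orbits of a piecewise linear averaged operator already occurs for relaxed ADMM on a convex quadratic problem. An example can thus be designed directly as a piecewise linear map, with no objective function in mind, and then transferred to QO. The theorem is a structural statement and does not provide an efficient reduction. It bounds the number of variables, but we give no upper bound on the number of constraints. By Theorem~\ref{thm:end}, at $\alpha=\alpha_0$ there is no such bound in terms of the dimension and the number of pieces of $F$.

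Theorems~\ref{thm:char} and~\ref{thm:end} concern functions of the form~\eqref{eq:QO}. We do not know whether every piecewise linear $\alpha$-averaged operator is realized with the same parameter $\alpha$ when $f$ and $g$ may be arbitrary convex piecewise linear-quadratic functions.

\end{document}
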